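# Characterizing Robust Optimized Certainty Equivalents by the Support of Worst-Case Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which risk measures share the finite-support reduction that makes distributionally robust reinsurance tractable under robust optimized certainty equivalents (ROCE). Under an ROCE, the worst case over any set defined by $k$ moment constraints can be computed from distributions with $k+2$ atoms. This number cannot be lowered in general, even for the mean-variance set. We prove two converses for law-invariant risk measures on $L_p$ other than the mean plus a constant. A coherent risk measure admits the reduction if and only if it is an ROCE, and it is then determined by its values on indicators. The same equivalence holds for convex risk measures that are differentiable at losses with regular densities, and in this class a single inequality axiomatizes ROCE. An explicit example shows that the converse fails when both coherence and differentiability are dropped.

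*MSC2020 subject classification*: 91G05, 91G70, 90C17

## 1 Introduction

Optimal reinsurance design goes back to Borch (1960) and Arrow (1963). When the distribution $F$ of the loss $X$ is only known to lie in a set $\mathcal M$, choosing a stop-loss contract leads to the distributionally robust optimal reinsurance (DROR) problem

$$\min_{d\ge0}\ \sup_{F\in\mathcal M}L_d(F),\qquad L_d(F):=\rho^F(X\wedge d)+(1+\theta)\,\mathbb E^F[(X-d)_+].\tag{1}$$

Here $\rho$ is a risk measure, $d$ is the deductible and $\theta\ge0$ is a fixed safety loading. Liu and Mao (2022) treat the mean-variance set under Value-at-Risk and Conditional Value-at-Risk (CVaR), and Xie et al. (2023) treat it under expectiles.

The optimized certainty equivalent (OCE) of Ben-Tal and Teboulle (1986) with loss function $\ell$ is

$$\rho_\ell(X)=\inf_{t\in\mathbb R}\{t+\mathbb E[\ell(X-t)]\}.$$

Xie, Hu and Mao (2026) call a supremum of OCEs a *robust optimized certainty equivalent* (ROCE). They unify the CVaR and expectile results by showing that, for each fixed $\ell$ and $t$, the mean-variance worst case reduces to three-point distributions. This raises the question studied here. Is ROCE just one convenient class with such a reduction, or is it the only one?

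For an expected loss under $k$ moment constraints, $k+1$ atoms suffice (Richter, 1957; Winkler, 1988). We refer to Kuhn et al. (2025) for a review, and to Gao et al. (2026) for worst-case distributions of spectral risk measures. For an ROCE, the optimality condition for $t$ acts as one more moment constraint, so $k+2$ atoms suffice in (1). Our main contribution is the converse. Leaving aside the mean plus a constant, we prove the following.

1. A coherent risk measure for which $k+2$ atoms always suffice is a supremum of mean-CVaR risk measures, and hence an ROCE (Theorem 1).
2. A convex risk measure for which $k+2$ atoms always suffice is an ROCE, provided it is differentiable at losses with regular densities (Theorem 2).
3. Without coherence or differentiability, the converse is false (Theorem 3).

The converses use moment sets of all orders, not only the mean-variance set. They concern risk measures that are finite on some $L_p$ with $p<\infty$.

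The closest earlier characterizations concern a single loss function. Ben-Tal and Teboulle (2007) and Embrechts et al. (2021) identify the coherent OCEs as the mean-CVaR risk measures, and the latter also treat coherent Bayes risk measures. Blier-Wong et al. (2026) axiomatize OCEs by an identity called Fair-Coin Compensation. All of these risk measures are concave in mixtures of distributions, whereas an ROCE has this property only if it is an OCE (Corollary 2). Theorem 2 shows that, in the differentiable class, relaxing the identity of Blier-Wong et al. to an inequality gives exactly the ROCEs. To our knowledge, ROCE has not been characterized before.

Section 2 introduces the support index and its local description. Sections 3 and 4 treat coherent and convex risk measures, respectively. The proofs are collected in the Appendix.

## 2 Robust Optimized Certainty Equivalent and the Support Index

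Fix an atomless probability space and $p\in[1,\infty)$, with conjugate exponent $q$. A *risk measure* is a law-invariant, monotone, convex functional $\rho:L_p\to\mathbb R$ satisfying $\rho(X+c)=\rho(X)+c$. It is *coherent* if it is positively homogeneous, and *trivial* if $\rho(X)=\mathbb E[X]+\rho(0)$ for all $X$.

Let $\mathcal P_p$ be the set of cdfs on $\mathbb R$ with finite $p$-th moment, equipped with the Wasserstein distance $W_p$. For $X\sim F$, we write $\rho(F)=\rho(X)$, $m(F)$ for the mean, $Q_F$ for the quantile function, and $F^c$ for the cdf of $X+c$.

**Definition 1.** An increasing convex function $\ell:\mathbb R\to\mathbb R$ is *admissible* if it has slopes both below and above $1$, and $\ell(X)$ is integrable for every $X\in L_p$. A risk measure is an *ROCE* if $\rho=\sup_{\ell\in\Gamma}\rho_\ell$ for a set $\Gamma$ of admissible functions.

This is the definition of Xie, Hu and Mao (2026) on the domain $L_p$.

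**Definition 2.** A *moment set of order $k$* is a nonempty set

$$\mathcal M=\{F\in\mathcal P_1:\ \mathbb P^F(X\in\Xi)=1,\ \ \mathbb E^F[f_i(X)]=b_i,\ i=1,\dots,k\},$$

where $\Xi\subseteq\mathbb R_+$ and $f_1,\dots,f_k$ are Borel. Let $\mathcal M_j$ consist of its members supported on at most $j$ points. The *support index* $\operatorname{ind}(\rho)$ is the least integer $n\ge1$ such that

$$\sup_{F\in\mathcal M}L_d(F)=\sup_{F\in\mathcal M_{k+n}}L_d(F)\tag{2}$$

for every $k$, every moment set of order $k$ and every $d\ge0$. It is $\infty$ if there is no such $n$.

The index can be read from the local behavior of $\rho$ under mixtures.

**Definition 3.** An *$n$-peak* of $\rho$ is a family of cdfs $F_z\in\mathcal P_p$, affine in $z$ near $0\in\mathbb R^n$, such that $z\mapsto\rho(F_z)-v\cdot z$ has a strict local maximum at $0$ for some $v\in\mathbb R^n$.

The absence of peaks is a maximum principle of the kind that defines the subaffine functions of Harvey and Lawson (2009).

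**Proposition 1.** *We have $\operatorname{ind}(\rho)\le n$ if and only if $\rho$ has no $n$-peak. In particular, the index does not depend on $\theta$. If $\operatorname{ind}(\rho)>n$, then (2) fails for some moment set with finite $\Xi$.*

**Proposition 2.** *(i) We have $\operatorname{ind}(\rho)=1$ if and only if $\rho$ is trivial. (ii) Every ROCE has index $2$.*

Part (i) reflects the conflict between convexity in losses and convexity in distributions studied by Acciaio and Svindland (2013). Part (ii) allows four atoms for the mean-variance set, and four can be necessary.

**Example 1.** Let $\mathcal M$ consist of the distributions on $\mathbb R_+$ with mean $6/5$ and second moment $14/5$. Take $\theta=2$, $d=5/2$ and $\rho=\rho_\ell$, where $\ell(x)=(x-\frac12)_++(x-\frac32)_+$. Then

$$\ell(x\wedge d)+3(x-d)_+=\max_{j\in\{0,1,2,3\}}\big(jx-j^2/2\big)\le x^2/2 .$$

Choosing $t=0$ gives $L_d(F)\le7/5$ whenever $\mathbb E^F[X^2]\le14/5$. Equality holds exactly when $F$ is supported in $\{0,1,2,3\}$, $\mathbb E^F[X^2]=14/5$, and $t=0$ is optimal. The last condition reads $\mathbb E^F[X\wedge2]=1$. With mean $6/5$, the only solution has weights $(\frac25,\frac15,\frac15,\frac15)$.

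The distributions on $\mathbb R_+$ with at most three support points, mean $6/5$ and second moment at most $14/5$ form a $W_1$-compact set on which $L_d$ is continuous. Hence $\sup_{\mathcal M_3}L_d<7/5=\sup_{\mathcal M}L_d$. This is consistent with Xie, Hu and Mao (2026), whose three-point distribution may depend on $t$.

**Remark 1.** For a Wasserstein ball around an empirical distribution with $N$ atoms, the proof of Proposition 1 shows that $N+\operatorname{ind}(\rho)$ atoms suffice. For expected losses, the bound $N+1$ is due to Gao and Kleywegt (2023).

## 3 Coherent risk measures

### 3.1 Characterization

For $u\in(0,1)$, let $B_u$ be the distribution with mass $u$ at $0$ and mass $1-u$ at $1$. Define

$$\Lambda_F(u)=\int_u^1\big(Q_F(v)-m(F)\big)\,\mathrm dv,\qquad w_\rho(u)=\frac{\rho(B_u)-(1-u)}{u(1-u)} .$$

**Theorem 1.** *For a nontrivial coherent risk measure $\rho$, the following are equivalent.*

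*(i) $\operatorname{ind}(\rho)=2$.*

*(ii) $\rho$ is an ROCE.*

*(iii) $\rho$ is a supremum of risk measures $\eta\,\mathbb E+(1-\eta)\mathrm{CVaR}_u$ with $\eta\in[0,1)$ and $u\in(0,1)$.*

*(iv) For all $F\in\mathcal P_p$,*

$$\rho(F)=m(F)+\sup_{0<u<1}w_\rho(u)\Lambda_F(u).\tag{3}$$

The loss functions in (ii) are not assumed to be positively homogeneous. By (iii), they can always be chosen so.

The right-hand side of (3) is the translation equivariant Marcinkiewicz functional of Fröhlich and Williamson (2024). It is the smallest coherent risk measure with the given values on indicators. Thus, among all coherent risk measures with these values, only the smallest admits the $(k+2)$-point reduction.

### 3.2 Examples

For an increasing function $\varphi\ge0$ in $L_q(0,1)$ with integral $1$, the spectral risk measure is $R_\varphi(F)=\int_0^1\varphi\,Q_F$.

**Proposition 3.** *If the support of the measure $\mathrm d\varphi$ on $(0,1)$ has $n\in\{0,1,\dots,\infty\}$ points, then $\operatorname{ind}(R_\varphi)=n+1$.*

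Every value of the index therefore occurs, and the only spectral ROCEs are the mean-CVaR risk measures. In particular, the average of two CVaRs at distinct levels in $(0,1)$ is not an ROCE. Frongillo and Kash (2021) obtain an analogous count for elicitation complexity.

**Corollary 1.** *For $c\in(0,1]$, the mean-semideviation $\mathbb E[X]+c\|(X-\mathbb E[X])_+\|_p$ is an ROCE if $p=1$. If $p>1$, it is not an ROCE and its index is at least $3$.*

## 4 Convex risk measures

### 4.1 Characterization

Let $\mathcal D$ be the set of $G\in\mathcal P_p$ having a positive $C^1$ density $g$ with $\sup_x(1+|x|)|g'(x)|/g(x)<\infty$. We call $\rho$ *smooth* if it is Gateaux differentiable at every $X$ whose cdf is in $\mathcal D$. Equivalently, it has a unique subgradient at each such $X$. Nothing is required at distributions with atoms, and CVaR is smooth in this sense.

**Theorem 2.** *For a nontrivial smooth risk measure $\rho$, the following are equivalent.*

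*(i) $\operatorname{ind}(\rho)=2$.*

*(ii) $\rho$ is an ROCE.*

*(iii) For all $G,H\in\mathcal P_p$,*

$$\inf_{a\in\mathbb R}\rho\Big(\tfrac12G^{-a}+\tfrac12H^{a}\Big)\le\frac{\rho(G)+\rho(H)}2 .\tag{4}$$

*The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) do not require smoothness.*

In (4), a fair coin selects one of two losses, and a zero-mean side payment on the coin is allowed. Equality in (4) is the Fair-Coin Compensation axiom of Blier-Wong et al. (2026). The proof also constructs the set $\Gamma$, by integrating the gradients of $\rho$ viewed as functions of the loss.

### 4.2 Examples

We call $\rho$ *mixture-concave* if $F\mapsto\rho(F)$ is concave. OCEs and spectral risk measures are examples. In this class, smoothness is automatic.

**Corollary 2.** *Every mixture-concave risk measure $\rho$ is smooth. If it is nontrivial, then*

$$\operatorname{ind}(\rho)=2\iff\rho\text{ is an ROCE}\iff\rho=\rho_\ell\text{ for one admissible }\ell .$$

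### 4.3 The nonsmooth case

Coherence in Theorem 1 and smoothness in Theorem 2 cannot simply be removed. Put

$$\Delta_F(u)=\tfrac12\big(\Lambda_F(u)+\Lambda_F(1-u)\big)-u,\qquad 0\le u\le\tfrac12 .$$

**Theorem 3.** *The functional*

$$\rho(F)=m(F)+\max\Big\{\Lambda_F(\tfrac14)-\tfrac14,\ \ \Lambda_F(\tfrac34)-\tfrac14,\ \max_{1/4\le u\le1/2}\Delta_F(u)\Big\}$$

*is a risk measure of index $2$, and it is not an ROCE.*

At every distribution, an OCE touches this risk measure from below locally, which rules out $2$-peaks. At some distributions, however, no OCE does so globally, even approximately. We leave open the description of all risk measures of index $2$ that are neither coherent nor smooth.

## Appendix

### EC.1 Preliminaries

We use three known results.

- **(K1)** A real-valued monotone convex functional on $L_p$ is continuous and has a subgradient in $L_q$ at every point (Ruszczyński and Shapiro, 2006, Proposition 3.1).
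- **(K2)** A continuous law-invariant convex functional on $L_p$ is increasing in the convex order $\preceq_{\rm cx}$ (Bellini et al., 2021, Theorem 3.6).
- **(K3)** Given a probability measure and finitely many integrable functions, some finitely supported probability measure on the same space gives them the same integrals (Richter, 1957).

Thus every risk measure is $W_p$-continuous and satisfies $\rho\ge m+\rho(0)$.

Write $\pi_F(x)=\mathbb E^F[(X-x)_+]$. By Rockafellar and Uryasev (2002), for $u\in(0,1)$,

$$T_F(u):=\int_u^1Q_F=\min_{x\in\mathbb R}\{(1-u)x+\pi_F(x)\},\tag{5}$$

and the minimizers are exactly the $u$-quantiles of $F$. For equal means, $F\preceq_{\rm cx}H$ is equivalent to $\pi_F\le\pi_H$, and also to $T_F\le T_H$.

**Spectra.** Let $Z$ be a subgradient of $\rho$ at $X\sim F$. Then $Z\ge0$ and $\mathbb E[Z]=1$. We call the quantile function $\varphi$ of $Z$ a *spectrum at $F$*.

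Write $Z=\varphi(U)$ with $U$ uniform. Testing the subgradient inequality at $Q_F(U)$ gives $\mathbb E[ZX]\ge R_\varphi(F)$. By the Hardy–Littlewood inequality, equality holds, and $X$ and $Z$ are comonotonic. Testing at $Q_H(U)$ now gives

$$\rho(H)\ge\rho(F)+R_\varphi(H)-R_\varphi(F),\qquad H\in\mathcal P_p.\tag{6}$$

If $\rho(F)>m(F)+\rho(0)$, taking $H=\delta_0$ shows that $\varphi$ is not constant. If $\rho$ is coherent, testing (6) at $0$ and $2X$ gives $\rho(F)=R_\varphi(F)$, and hence $R_\varphi\le\rho$.

With the convex function $\Phi(u)=\int_0^u\varphi$, Fubini's theorem gives

$$R_\varphi(H)-R_\varphi(F)=\int_{\mathbb R}\big(\Phi(F(x))-\Phi(H(x))\big)\,\mathrm dx.\tag{7}$$

If $m(H)=m(F)$, it also gives

$$R_\varphi(H)-R_\varphi(F)=\int_{(0,1)}(T_H-T_F)\,\mathrm d\varphi.\tag{8}$$

**Tangent families.** The class $\mathcal D$ is closed under translations and finite mixtures. It is dense in $\mathcal P_p$, since it contains all finite mixtures of shifted and rescaled Student distributions with more than $p$ degrees of freedom.

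Let $G\in\mathcal D$. The function $(a+bx)g(x)$ and its derivative are integrable, so it vanishes at $\pm\infty$. For small $(a,b)$, its derivative is bounded by $g/2$ in absolute value. Hence

$$G_{a,b}(x):=G(x)-(a+bx)g(x)$$

is a cdf in $\mathcal P_p$, affine in $(a,b)$, with

$$m(G_{a,b})=a+(1+b)m(G),\qquad \pi_{G_{a,b}}(x)=\pi_G(x)+\int_x^\infty(a+by)g(y)\,\mathrm dy.\tag{9}$$

Since $\pi_G''=g$, Taylor's formula gives

$$\pi_{G^a}(x)-\pi_{G-ag}(x)=\tfrac12a^2g(x-\xi)\quad\text{for some }\xi\text{ with }|\xi|\le|a|.\tag{10}$$

The next lemma turns such a gap into a gap in risk.

**Lemma 1.** *Suppose $\rho(K)>m(K)+\rho(0)$. There are a neighborhood $\mathcal N$ of $K$, a compact interval $J$ and $\kappa_0>0$ such that*

$$\rho(H)-\rho(F)\ge\kappa_0\min_J(\pi_H-\pi_F)\quad\text{for all }F,H\in\mathcal N\text{ with }F\preceq_{\rm cx}H .$$

*Proof.* We regard quantile functions as random variables on $(0,1)$. Let $A_\delta Q$ be obtained by replacing $Q$ on $[\delta,1-\delta]$ by its average there. As $\delta\downarrow0$, $A_\delta Q_K\to m(K)$ in $L_p$. By continuity, there are $\delta,\gamma,M>0$ and a neighborhood $\mathcal N$ on which

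$$\rho(A_\delta Q_H)\le\rho(H)-\gamma,\qquad\|Q_H\|_1\le M.$$

For $H\in\mathcal N$, the interval $J=[-M/\delta,M/\delta]$ contains $Q_H([\delta,1-\delta])$.

Let $e=\min_J(\pi_H-\pi_F)\in[0,2M]$. Using $x=Q_H(u)$ in (5) gives $T_F\le T_H-e$ on $[\delta,1-\delta]$. Put $\tau=e/(2M)$ and $\widetilde Q=(1-\tau)Q_H+\tau A_\delta Q_H$, which is increasing. The integral $\int_u^1\widetilde Q$ equals $T_H(u)$ outside $(\delta,1-\delta)$, and is at least $T_H(u)-e$ inside. Thus $\widetilde Q$ dominates $F$ in convex order. By convexity, $\rho(F)\le\rho(\widetilde Q)\le\rho(H)-\tau\gamma$. Take $\kappa_0=\gamma/(2M)$. ∎

### EC.2 Proofs of Section 2

*Proof of Proposition 1 and Remark 1.* Suppose that $\rho$ has no $n$-peak. Take $F\in\mathcal M$ and $\varepsilon>0$. Apply (K3) on $\Xi$ to the $f_i$, to $(x-d)_+$, and to the finitely many indicators of the sets $\{x:j\varepsilon\le x\wedge d<(j+1)\varepsilon\}$. We obtain a finitely supported $F'\in\mathcal M$ with the same premium as $F$. The two quantile functions of $X\wedge d$ differ by at most $\varepsilon$, so $L_d(F')\ge L_d(F)-\varepsilon$.

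Identify the members of $\mathcal M$ carried by the support of $F'$ with their weight vectors $w$. Let $w^*$ maximize $L_d(w)+\varepsilon|w|^2$ on this polytope, where $|\cdot|$ is the Euclidean norm. Suppose that $w^*$ has at least $k+n+1$ positive entries. Then there is an $n$-dimensional space of vectors $z$, supported on these entries, that preserve the total mass and the $k$ moments. For small $z$ in this space,

$$L_d(w^*+z)+2\varepsilon\,w^*\!\cdot z\le L_d(w^*)-\varepsilon|z|^2 .$$

The premium and the distribution of $X\wedge d$ are affine in $z$, so this is an $n$-peak. Hence $w^*\in\mathcal M_{k+n}$. Since $L_d(w^*)\ge L_d(F)-2\varepsilon$, (2) follows.

For Remark 1, apply the same argument to a coupling of the center with $F$, viewed as a distribution on $\{1,\dots,N\}\times\mathbb R_+$. Fixing its first marginal and its transport cost imposes $N$ moment constraints.

Conversely, suppose that $\rho$ has an $n$-peak, and restrict it to a small simplex with barycenter $0$. We obtain $G_0,\dots,G_n\in\mathcal P_p$ and numbers $v_0,\dots,v_n$ such that

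$$\lambda\mapsto\rho\Big(\sum_j\lambda_jG_j\Big)+\sum_j\lambda_jv_j\tag{11}$$

is larger at the barycenter of the unit simplex than its maximum on the boundary. By continuity and compactness, this property survives small changes of the $G_j$ and $v_j$. It also survives a common translation of the $G_j$, and adding a constant to all $v_j$. We may therefore assume that the $G_j$ are finitely supported in some $[0,d)$, and that the $v_j$ are positive and distinct.

For small $\eta>0$, set

$$y_j=d+\frac{v_j}{(1+\theta)\eta},\qquad F_j=(1-\eta)G_j+\eta\,\delta_{y_j}.$$

Then $L_d(\sum_j\lambda_jF_j)$ is (11) with $G_j$ replaced by $(1-\eta)G_j+\eta\delta_d$. It is therefore still larger at the barycenter than its maximum on the boundary.

Let $\Xi$ be the union of the supports of the $F_j$. The $F_j$ are affinely independent. Among signed measures of mass one on $\Xi$, their affine hull is thus described by $k=|\Xi|-n-1$ linear equations. The affine combination $\sum_j\lambda_jF_j$ has mass $\eta\lambda_j$ at $y_j$, so it is a distribution exactly when all $\lambda_j\ge0$. Hence the convex hull of the $F_j$ is a moment set of order $k$. Its relative interior points have $k+n+1$ atoms, so $\mathcal M_{k+n}$ lies in its boundary, and (2) fails. ∎

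*Proof of Proposition 2.* (i) A trivial $\rho$ is affine in $F$ and has no peak. If $\rho$ is nontrivial, density gives $G\in\mathcal D$ with $\rho(G)>m(G)+\rho(0)$. By (10) and Lemma 1, there is $\kappa>0$ with $\rho(G-ag)\le\rho(G)+a-\kappa a^2$ for small $a$. This is a $1$-peak.

(ii) For admissible $\ell$, we have $\ell(x)-x\to\infty$ as $|x|\to\infty$. Hence the infimum defining $\rho_\ell$ is attained, and $\rho_\ell-m$ is unbounded on symmetric two-point distributions. In particular, every ROCE is nontrivial.

Let $F_z$ be an affine family, and let $t$ be optimal for $\rho_\ell(F_0)$. Some convex combination $\zeta$ of the one-sided derivatives of $\ell$ satisfies $\mathbb E^{F_0}[\zeta(X-t)]=1$. The same $t$ is optimal for every $F_z$ with $\mathbb E^{F_z}[\zeta(X-t)]=1$, and this is one linear condition on $z$. Therefore

$$z\mapsto\rho_\ell(F_z)\text{ is affine on a linear subspace of codimension at most }1.\tag{12}$$

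Suppose now that $\rho=\sup_{\ell\in\Gamma}\rho_\ell$ has a $2$-peak. On a small circle around $0$, we have $\rho(F_z)-v\cdot z\le\rho(F_0)-\gamma$ for some $\gamma>0$. Choose $\ell\in\Gamma$ with $\rho_\ell(F_0)>\rho(F_0)-\gamma$. By (12), the values of $\rho_\ell(F_z)-v\cdot z$ at some pair of opposite points of the circle average to $\rho_\ell(F_0)$. This contradicts $\rho_\ell\le\rho$. ∎

### EC.3 Proofs of Section 3

*Proof of Theorem 1.* A mean-CVaR risk measure is the OCE with loss function $\eta x+(1-\eta)x_+/(1-u)$, so (iii) implies (ii). By Proposition 2, (ii) implies (i).

*(i) $\Rightarrow$ (iii).* Let $X\sim G\in\mathcal D$. For small $(a,b)$, let $H_{a,b}$ be the cdf of $a+(1+b)X$. It has the same mean as $G_{a,b}$. For $u\in(0,1)$ and $x=Q_G(u)$, (5) and (9) give

$$T_{G_{a,b}}(u)\le(1-u)x+\pi_{G_{a,b}}(x)=a(1-u)+(1+b)T_G(u)=T_{H_{a,b}}(u).$$

Equality requires $G_{a,b}(x)=u=G(x)$, that is, $a+bx=0$. For $(a,b)\ne0$, the inequality is therefore strict at all but at most one $u$.

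By coherence, $\rho(H_{a,b})=a+(1+b)\rho(G)$ is affine in $(a,b)$. Since $\rho$ has no $2$-peak, there are arbitrarily small $(a,b)\neq0$ with $\rho(G_{a,b})\ge\rho(H_{a,b})$. Let $\varphi$ be a spectrum at such a $G_{a,b}$. By (6) and (8),

$$0\ge\rho(H_{a,b})-\rho(G_{a,b})\ge\int_{(0,1)}\big(T_{H_{a,b}}-T_{G_{a,b}}\big)\,\mathrm d\varphi .$$

Thus $\mathrm d\varphi$ is carried by at most one point. In other words, $R_\varphi=\eta\mathbb E+(1-\eta)\mathrm{CVaR}_u$ for some $\eta\in[0,1]$ and $u\in(0,1)$. Moreover, $R_\varphi\le\rho$, with equality at $G_{a,b}$.

The supremum of all such mean-CVaR minorants of $\rho$ is a risk measure that agrees with $\rho$ on a dense set. By (K1), it equals $\rho$. As $\rho$ is nontrivial, some minorant has $\eta<1$. That minorant dominates the mean, so $\eta=1$ can be omitted.

*(iii) $\Leftrightarrow$ (iv).* Average $Q_F$ over $(0,u)$ and over $(u,1)$. The resulting two-point distribution is below $F$ in convex order, and its atoms are at distance $\Lambda_F(u)/(u(1-u))$. Coherence then gives $\rho(F)\ge m(F)+w_\rho(u)\Lambda_F(u)$.

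The mean-CVaR risk measures at level $u$ are the functionals $m(F)+\omega\Lambda_F(u)$ with $0\le\omega\le1/(1-u)$. The number $w_\rho(u)$ lies in this range, because $1-u\le\rho(B_u)\le1$. Evaluating at $B_u$ shows that every such minorant of $\rho$ has $\omega\le w_\rho(u)$. The right-hand side of (3) is thus the supremum of all mean-CVaR minorants of $\rho$. ∎

*Proof of Proposition 3.* If $n$ is finite, $R_\varphi$ is a combination of the mean and $n$ CVaRs. By (12), in any $(n+1)$-parameter affine family it is affine along a line through $0$. Hence it has no $(n+1)$-peak.

For the lower bound, take distinct points $u_1,\dots,u_j$ in the support of $\mathrm d\varphi$, and take $G\in\mathcal D$. Choose $C^1$ functions $V_i\ge0$ with disjoint compact supports and $V_i(Q_G(u_i))>0$. For small $z$, $F_z=G+\sum_iz_iV_i$ is a cdf. By (7),

$$R_\varphi(F_z)-R_\varphi(G)+\sum_iz_i\int\varphi(G)V_i\,\mathrm dx=-\int\big[\Phi(F_z)-\Phi(G)-\varphi(G)(F_z-G)\big]\,\mathrm dx .$$

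The bracket is nonnegative. If $z_i\ne0$, it is positive on the nonempty open set of $x$ for which $u_i$ lies strictly between $G(x)$ and $F_z(x)$. This gives a $j$-peak for every finite $j\le n$, and Proposition 1 completes the proof. ∎

*Proof of Corollary 1.* This risk measure is coherent, and $w_\rho(u)=c(1-u)^{1/p-1}$. For $p=1$, (3) holds because $\sup_u\Lambda_F(u)=\mathbb E^F[(X-m(F))_+]$.

For $p>1$, let $F$ be uniform on $(0,1)$. Then $w_\rho\Lambda_F$ vanishes at both endpoints, so its supremum is attained. Hölder's inequality gives $w_\rho(u)\Lambda_F(u)<c\|(Q_F-m(F))_+\|_p$ for every $u$, since $(Q_F-m(F))_+$ is not a multiple of an indicator. Thus (3) fails. ∎

### EC.4 Proofs of Section 4

For $G,H\in\mathcal P_p$ and $\lambda\in[0,1]$, define

$$\Psi(\lambda,c)=\rho\big((1-\lambda)G+\lambda H^c\big)-\lambda c,\qquad\psi(\lambda)=\inf_{c\in\mathbb R}\Psi(\lambda,c).$$

Then $\Psi$ is continuous and $\psi$ is upper semicontinuous, with $\psi(0)=\rho(G)$ and $\psi(1)=\rho(H)$. For fixed $\lambda$, the mixture is the distribution of $W+c\mathbf 1_B$ for suitable $W$ and $B$, so $\Psi$ is convex in $c$. Translation invariance gives

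$$\rho\big((1-\lambda)G^a+\lambda H^b\big)=\Psi(\lambda,b-a)+(1-\lambda)a+\lambda b.\tag{13}$$

In particular, the left-hand side of (4) is $\psi(1/2)$.

**Lemma 2.** *(a) Let $\varphi$ be a nonconstant spectrum and let $\lambda\in(0,1)$. There is $\beta>0$ such that, for all $G,H\in\mathcal P_p$ and $c\in\mathbb R$,*

$$R_\varphi\big((1-\lambda)G+\lambda H^c\big)-\lambda c\ge\beta|c|-\|\varphi\|_q\big(\|Q_G\|_p+\|Q_H\|_p\big).$$

*If $\rho$ is nontrivial, $\Psi(\lambda,c)$ satisfies such a bound up to an additive constant.*

*(b) Let $\varphi$ be a spectrum at $G\in\mathcal D$. Let $\ell_G$ be the primitive of $\varphi\circ G$ with $\mathbb E^G[\ell_G(X)]=\rho(G)$. For $H\in\mathcal P_p$, as $\lambda\downarrow0$,*

$$\frac{R_\varphi((1-\lambda)G+\lambda H)-R_\varphi(G)}{\lambda}\ \uparrow\ \mathbb E^H[\ell_G(X)]-\rho(G)\in(-\infty,\infty].$$

*If $(1-\lambda)G+\lambda H$ is a cdf for some $\lambda<0$, the limit as $\lambda\uparrow0$ is the same.*

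*Proof.* (a) For $G=H=\delta_0$, the left-hand side is $c(1-\lambda-\Phi(1-\lambda))$ if $c\ge0$, and $|c|(\lambda-\Phi(\lambda))$ if $c<0$. Both coefficients are positive. The general case follows because $R_\varphi$ is $\|\varphi\|_q$-Lipschitz in $W_p$. The last assertion follows from (6).

(b) We have $|\int_0^x\varphi(G(y))\,\mathrm dy|\le|x|\big(\varphi(G(x))+\varphi(G(0))\big)$. By Hölder's inequality, the primitive is $G$-integrable, so $\ell_G$ is well defined.

By (7), the quotient is the integral of $[\Phi(G)-\Phi(G+\lambda(H-G))]/\lambda$, which is decreasing in $\lambda$. Since $G$ is strictly increasing, $\Phi$ is differentiable at $G(x)$ for almost every $x$. By monotone convergence, each one-sided limit is $\int\varphi(G)(G-H)\,\mathrm dx$. Tonelli's theorem on each half-line identifies this with $\mathbb E^H[\ell_G(X)]-\mathbb E^G[\ell_G(X)]$. ∎

*Proof of Theorem 2.* Proposition 2 gives (ii) $\Rightarrow$ (i).

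*(i) $\Rightarrow$ (iii).* It suffices to treat $G,H\in\mathcal D$. Indeed, by Lemma 2(a), the minimizers of $\Psi(1/2,\cdot)$ stay bounded along approximating sequences, so (4) passes to the limit.

For $G,H\in\mathcal D$, smoothness makes $\Psi$ differentiable in $c$. Derivatives of differentiable convex functions converge when the functions converge pointwise to a differentiable limit. Hence $\partial_c\Psi$ is jointly continuous.

Suppose that (4) fails. For small $\varepsilon>0$, the function

$$\psi(\lambda)-(1-\lambda)\rho(G)-\lambda\rho(H)-2\varepsilon\lambda(1-\lambda)\tag{14}$$

attains a positive maximum at some $\lambda_0\in(0,1)$. By Lemma 2(a), the minimizers of $\Psi(\lambda_0,\cdot)$ form a compact interval $[c_-,c_+]$. Fix $c_0$ in this interval.

*Step 1: a quadratic gap.* Let $g,h$ be the densities of $G,H$, and put

$$K(\lambda,c,a,b)=(1-\lambda)(G-ag)+\lambda(H-bh)^c .$$

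Since (14) is positive at $\lambda_0$, the cdf $K_0=K(\lambda_0,c_0,0,0)$ satisfies

$$\rho(K_0)>(1-\lambda_0)\rho(G)+\lambda_0\rho(H)+\lambda_0c_0\ge m(K_0)+\rho(0).$$

We may thus apply Lemma 1 at $K_0$, comparing $K(\lambda,c,a,b)$ with $(1-\lambda)G^a+\lambda H^{c+b}$. The densities $g,h$ are bounded away from zero on compact sets. By (10) and (13), there is $\kappa>0$ such that

$$\rho\big(K(\lambda,c,a,b)\big)\le\Psi(\lambda,c+b-a)+(1-\lambda)a+\lambda(c+b)-\kappa(a^2+b^2)\tag{15}$$

for all small $(a,b)$ and all $(\lambda,c)$ in an open rectangle $U$ around $(\lambda_0,c_0)$.

Take $U$ so small that $\big(\lambda^{-2}+(1-\lambda)^{-2}\big)^{1/2}\le C$ on $U$ for some constant $C$. Since $\partial_c\Psi(\lambda_0,c_0)=0$, we may shrink $U$ further so that

$$C\,|\partial_c\Psi|\le\sqrt{\varepsilon\kappa}\quad\text{on }U.\tag{16}$$

*Step 2: $\Psi(\lambda,c)+\varepsilon\lambda^2$ is convex on $U$.* Suppose that it exceeds a chord on some segment. The segment is not parallel to the $c$-axis. At an interior point $(\lambda_1,c_1)$ where the excess is maximal, there are $v,w\in\mathbb R$ such that

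$$\Psi(\lambda_1+s,c_1+ws)\le\Psi(\lambda_1,c_1)+vs-\varepsilon s^2\quad\text{for small }s.\tag{17}$$

Write $\lambda=\lambda_1+s$, and consider the family

$$F_{s,y}=(1-\lambda)G+\lambda H^{c_1}-(1-\lambda_1)y\,g-\lambda_1(y+ws)\,h(\cdot-c_1),$$

which is affine in $(s,y)$. It equals $K(\lambda,c_1,a,b)$, where

$$(1-\lambda)a=(1-\lambda_1)y,\qquad\lambda b=\lambda_1(y+ws).$$

These relations give

$$ws-(b-a)=s\Big(\frac a{1-\lambda_1}+\frac b{\lambda_1}\Big).$$

Hence $|b-a-ws|\le C|s|r$, where $r=(a^2+b^2)^{1/2}$. Define the affine function

$$A(s,y)=\Psi(\lambda_1,c_1)+vs+y+\lambda_1ws+(\lambda_1+s)c_1 .$$

For small $(s,y)$, (15)–(17) yield

$$\rho(F_{s,y})-A(s,y)\le-\varepsilon s^2+\sqrt{\varepsilon\kappa}\,|s|r-\kappa r^2\le-\tfrac12(\varepsilon s^2+\kappa r^2).$$

The left-hand side vanishes at the origin, and the right-hand side is negative elsewhere. This is a $2$-peak, contrary to (i).

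*Step 3: conclusion.* Convexity is a local property, and $c_0\in[c_-,c_+]$ was arbitrary. Hence $\Psi+\varepsilon\lambda^2$ is convex on a rectangle containing $\{\lambda_0\}\times[c_-,c_+]$ in its interior. For $\lambda$ near $\lambda_0$, continuity and convexity in $c$ place the minimizers of $\Psi(\lambda,\cdot)$ in this rectangle. Therefore $\psi+\varepsilon\lambda^2$ is convex near $\lambda_0$. The function (14) is then strictly convex near its maximizer, which is impossible.

*(iii) $\Rightarrow$ (ii).* Let $G\in\mathcal D$, $H\in\mathcal P_p$ and $K=(1-\lambda)G+\lambda H^c$. By Jensen's inequality, merging the two translates of $G$ in $\frac12G^{-a}+\frac12K^a$ into one translate with the average shift lowers the distribution in convex order. By (13),

$$\rho\big(\tfrac12G^{-a}+\tfrac12K^a\big)\ge\psi(\lambda/2)+\lambda c/2 .$$

Apply (4) to $G$ and $K$, and minimize over $c$. This gives $\psi(\lambda/2)\le\frac12(\rho(G)+\psi(\lambda))$. By induction,

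$$\psi(\lambda)\le(1-\lambda)\rho(G)+\lambda\rho(H),\qquad\lambda=2^{-j},\ j\ge1.\tag{18}$$

Suppose first that $\rho(G)>m(G)+\rho(0)$, and let $\varphi$ be a spectrum at $G$. It is nonconstant. For $\lambda=2^{-j}$, let $C_j$ be the set of $c$ such that

$$\frac{R_\varphi((1-\lambda)G+\lambda H^c)-R_\varphi(G)}\lambda-c\le\rho(H)-\rho(G).$$

By (6), (18) and Lemma 2(a), $C_j$ is nonempty and compact. By Lemma 2(b), these sets decrease with $j$, and any common point $c$ satisfies $\mathbb E^H[\ell_G(X+c)]-c\le\rho(H)$. As $H$ was arbitrary,

$$\rho_{\ell_G}\le\rho.\tag{19}$$

The function $\ell_G$ is increasing and convex, with slopes both below and above $1$. For $X\in L_p$, (19) gives a number $t$ with $\mathbb E[\ell_G(2X-t)]<\infty$. Since $2\ell_G(X)\le\ell_G(2X-t)+\ell_G(t)$, and $\ell_G$ has an affine minorant, $\ell_G$ is admissible. Moreover, $\mathbb E^G[\ell_G'(X)]=\int_0^1\varphi=1$. Thus $t=0$ is optimal at $G$, and $\rho_{\ell_G}(G)=\rho(G)$.

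Since $\rho$ is nontrivial, at least one $G_0\in\mathcal D$ is of this type. For $\tau\in(0,1)$, the function $(1-\tau)(x+\rho(0))+\tau\ell_{G_0}(x)$ is admissible, and its OCE is

$$(1-\tau)(m+\rho(0))+\tau\rho_{\ell_{G_0}}\le\rho .$$

Letting $\tau\downarrow0$ covers every $G\in\mathcal D$ with $\rho(G)=m(G)+\rho(0)$. The supremum of the admissible OCE minorants therefore agrees with $\rho$ on $\mathcal D$. By (K1), it agrees with $\rho$ everywhere. ∎

*Proof of Corollary 2.* Let $\varphi$ be a spectrum at $G\in\mathcal D$, and let $H$ have a bounded density with compact support. Then $F_\lambda=(1-\lambda)G+\lambda H$ is a cdf for slightly negative $\lambda$ as well. By (6) and Lemma 2(b), the concave function $\lambda\mapsto\rho(F_\lambda)$ is touched from below at $0$ by a function with derivative $\mathbb E^H[\ell_G(X)]-\rho(G)$. It therefore has this same derivative at $0$.

It follows that $\mathbb E^H[\ell_G(X)]$ does not depend on the choice of $\varphi$, for any such $H$. Hence $\ell_G$ and $\varphi$ are unique. Every subgradient at $X\sim G$ is comonotonic with $X$, and so equals $\varphi(G(X))$. This proves smoothness.

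Concavity also gives $\rho(H)\le\mathbb E^H[\ell_G(X)]$. Applying this to all translates of $H$ yields $\rho(H)\le\rho_{\ell_G}(H)$. If $\operatorname{ind}(\rho)=2$, choose $G$ with $\rho(G)>m(G)+\rho(0)$. By (19), $\rho=\rho_{\ell_G}$ on a dense set, and hence everywhere. The other implications follow from Definition 1 and Proposition 2. ∎

*Proof of Theorem 3.* Note that $m(F)+\Lambda_F(u)=u\,m(F)+(1-u)\mathrm{CVaR}_u(F)$. Thus $\rho$ is a finite-valued supremum of spectral risk measures minus constants, and is a risk measure. It dominates the ROCE

$$\rho_0(F)=m(F)+\max\{\Lambda_F(\tfrac14),\Lambda_F(\tfrac34)\}-\tfrac14 ,$$

so it is nontrivial.

*Step 1: the index is $2$.* Let $\ell(x)=x+\frac12(|x|-1)_+$. The function

$$\Delta_F(u)=\frac12\int_0^u\big(Q_F(1-v)-Q_F(v)-2\big)\,\mathrm dv$$

is concave on $[0,1/2]$, and it is at most $\frac12\mathbb E^F[(|X-t|-1)_+]$ for every $t$. At a minimizing $t$, the first-order condition provides $u\in[0,1/2]$ with

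$$\mathbb P(X>t+1)\le u\le\mathbb P(X\ge t+1),\qquad\mathbb P(X<t-1)\le u\le\mathbb P(X\le t-1).$$

For this pair $(t,u)$, equality holds. Hence $\rho_\ell(F)=m(F)+\max_{[0,1/2]}\Delta_F$.

We have $\rho_0(F)\ge m(F)+\Delta_F(1/4)$. On the open set $\{\rho>\rho_0\}$, the maximum of $\Delta_F$ over $[1/4,1/2]$ therefore exceeds $\Delta_F(1/4)$. By concavity, it is also the maximum over $[0,1/2]$, so $\rho=\rho_\ell$ on this set. A $2$-peak of $\rho$ centered in this set would be a $2$-peak of $\rho_\ell$. One centered elsewhere would be a $2$-peak of $\rho_0$. Propositions 1 and 2 exclude both.

*Step 2: $\rho$ is not an ROCE.* Let $X$ be uniform on $[-4,4]$. Then $\Lambda(u)=4u(1-u)$, and

$$\rho(X)=\mathbb E[\ell(X)]=\tfrac9{16}>\tfrac12=\rho_0(X).$$

Suppose that admissible functions $\ell_n$ satisfy $\rho_{\ell_n}\le\rho$ and $\rho_{\ell_n}(X)\to9/16$. Replacing $\ell_n$ by $t_n+\ell_n(\cdot-t_n)$ does not change its OCE. We may thus assume that $t=0$ is optimal at $X$, so that $\mathbb E[\ell_n'(X)]=1$ and $\mathbb E[\ell_n(X)]\to9/16$.

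For bounded $W$ and small $|s|$,

$$\begin{aligned}\mathbb E[\ell_n(X)]+s\,\mathbb E[\ell_n'(X)W]&\le\rho_{\ell_n}(X+sW)\le\rho(X+sW)=\rho_\ell(X+sW)\\&\le\mathbb E[\ell(X+sW)]=\tfrac9{16}+s\,\mathbb E[\ell'(X)W]+o(s).\end{aligned}$$

Let $n\to\infty$, and then let $s\to0$ from each side. We obtain $\mathbb E[\ell_n'(X)W]\to\mathbb E[\ell'(X)W]$. With $W=\mathbf 1_{\{X\le y\}}$, this gives

$$\ell_n(y)-\ell_n(-4)\to\ell(y)-\ell(-4),\qquad y\in[-4,4].$$

The convergence is uniform, since the functions are increasing and the limit is continuous. Together with $\mathbb E[\ell_n(X)]\to\mathbb E[\ell(X)]$, it gives $\ell_n\to\ell$ uniformly on $[-4,4]$.

The convex functions $\ell_n(x)-x$ tend to $0$ at $x=0$ and to $3/2$ at $x=\pm4$. For large $n$, their global minima are therefore attained in $[-4,4]$, and

$$\rho_{\ell_n}(0)=\min_x\{\ell_n(x)-x\}\to0 .$$

This contradicts $\rho_{\ell_n}(0)\le\rho(0)=-1/4$. ∎
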